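# Robust Product Lines: The Order of Interim Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist offers a menu and suspects that a fraction $\varepsilon$ of the buyers does not follow his model of demand. For one good and a nearly certain valuation, Bergemann and Schlag found that interim regret is linear in $\varepsilon$ and that hedging halves it. We ask how these findings depend on the indivisibility of the good.

With one-dimensional types and a smooth regular model, minimax interim regret is of order $\varepsilon$ if and only if cost fails to be strictly convex. We compute its slope and show that hedging halves it exactly when the optimal menu has a single jump. If marginal costs have a continuous density, regret is asymptotic to an explicit multiple of $\varepsilon^{3/2}$, and hedging gains nothing to leading order.

In the $d$-dimensional Rochet–Choné model with quadratic cost and a positive Lipschitz density, regret is at least of order $\varepsilon^{(d+2)/(d+1)}$. This order is exact if the contamination avoids a thin boundary layer, or if the type space is smooth and strictly convex and the optimal allocation is Lipschitz.

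Keywords: Monopoly, Screening, Interim Regret, Robustness

JEL Classification: D42, D81, D82

## 1 Introduction

### 1.1 Motivation

In this paper we study a monopolist who screens buyers with a menu and trusts his model for all but a fraction $\varepsilon$ of the market. Following Bergemann & Schlag (2005), we evaluate a menu by its *interim regret*, the profit lost relative to the best menu for the true distribution.

Bergemann and Schlag consider one indivisible good. When the model is a point mass at $v_0$, minimax interim regret is $\varepsilon v_0/2$ to first order, while the price $v_0$ has maximal regret $\varepsilon v_0$. We ask whether the linear rate and the factor of one half are features of small uncertainty or features of the good.

Both turn out to depend on the technology. With one-dimensional types, a smooth regular model, and marginal costs bounded away from the highest valuation, minimax interim regret is of order
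$$\varepsilon\,Q(\sqrt\varepsilon),$$
where $Q(h)$ is the largest amount of quality whose marginal cost lies in an interval of length $h$. Every exponent between $1$ and $3/2$ occurs. The first-order term is given by a water-filling formula in the jumps of the optimal menu. In the $d$-dimensional model with quadratic cost, under either of the boundary conditions in the abstract, the order is
$$\varepsilon^{(d+2)/(d+1)}.$$
Customization thus makes regret sublinear, and each additional dimension of private information gives back part of this advantage.

The exponent can be accounted for as follows. A seller who knew that a mass $\varepsilon$ of buyers has type $v$ would reduce the distortion of that type by some amount $\delta$, and gain about $\varepsilon\delta$. The new product attracts a mass $\delta^d$ of neighboring types. Because the original menu was optimal, he loses only about $\delta^2$ on each of them. The two effects balance at $\delta=\varepsilon^{1/(d+1)}$. If instead the menu has a jump, a small price cut moves $v$ across it and the gain is of order $\varepsilon$.

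Section 2 presents the model. Section 3 treats one-dimensional types and general convex costs. Section 4 treats multidimensional types, and Section 5 concludes.

### 1.2 Related Literature

The closest work is Section 5 of Bergemann & Schlag (2005), from which we take the criterion and the reduction to point contaminations. For smooth models they describe the minimax price distribution and leave the comparative statics of regret open. The one-good case of Proposition 2 supplies the marginal regret. Bergemann & Schlag (2011) work with ex post regret and maximin profit.

For general mechanism design problems, Brustle, Cai & Daskalakis (2020) and Makur, Mertzanidis, Psomas & Terzoglou (2023) bound the loss from an error $\varepsilon$ in total variation by $O(\varepsilon)$. This is tight over all problems. We identify the smaller exact orders under contamination in the standard screening models. Madarász & Prat (2017) study small errors in all types rather than large errors in a few. Han & Weber (2023) and Bergemann, Heumann & Morris (2023) study menus under ratio criteria.

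The screening models are those of Mussa & Rosen (1978), Armstrong (1996) and Rochet & Choné (1998). Pricing quality increment by increment is the demand profile method of Wilson (1993). Section 4 uses the interior regularity theorem of McCann, Rankin & Zhang (2023), which extends unpublished work of Caffarelli and Lions. The perturbation by one additional product comes from that literature. The exponent $d+2$ in Lemma 2 is familiar from uniform estimates in optimal transport, see Bouchitté, Jimenez & Rajesh (2007).

## 2 Model

### 2.1 Interim Regret

The buyer's type $v$ lies in a compact convex set $X\subset\mathbb R^d$ with nonempty interior. Her utility from product $q$ at price $p$ is $v\cdot q-p$. The seller has a convex cost $K(q)$ with $K(0)=0$.

A *menu* $M$ is a Borel map $v\mapsto(q(v),p(v))$ which is incentive compatible and individually rational. A random menu is dominated by its average, so menus include all hedging by randomization. The profit from type $v$ is $t_M(v)\triangleq p(v)-K(q(v))$. Expected profit and interim regret are
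$$\pi(M,F)\triangleq\int t_M\,dF,\qquad R(M,F)\triangleq\sup_{M'}\pi(M',F)-\pi(M,F).$$

### 2.2 Neighborhoods

The model distribution $F_0$ has density $f$ and an optimal menu $M_0$, with allocation $q_0$ and profit schedule $t_0$. The contamination neighborhood is
$$\mathcal N_\varepsilon\triangleq\{(1-\varepsilon)F_0+\varepsilon G:\ G\in\Delta S\},$$
where $S=X$ unless stated otherwise. We compare minimax regret with the regret of a seller who does not hedge:
$$\bar R\triangleq\inf_M\sup_{F\in\mathcal N_\varepsilon}R(M,F),\qquad R_0\triangleq\sup_{F\in\mathcal N_\varepsilon}R(M_0,F).$$

Let $F_v$ be the contamination by a point mass at $v$. Regret is a supremum of linear functions of $G$, so the suprema may be restricted to the distributions $F_v$. Let $L(M)\triangleq\pi(M_0,F_0)-\pi(M,F_0)$ be the loss of $M$ under the model. Then
$$N(v)\triangleq R(M_0,F_v)=\sup_M\big\{\varepsilon(t_M-t_0)(v)-(1-\varepsilon)L(M)\big\},\tag{1}$$
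$$R(M,F_v)=N(v)+(1-\varepsilon)L(M)-\varepsilon(t_M-t_0)(v).\tag{2}$$

Throughout, $\varepsilon$ is small. The letter $C$ denotes positive constants which do not depend on $\varepsilon$, the menu or the type. We write $a\asymp b$ if $b/C\le a\le Cb$, and $a\sim b$ if $a/b\to1$ as $\varepsilon\to0$.

## 3 One Dimension

Let $v,q\in[0,1]$ and $K(q)=\int_0^qc(s)\,ds$, where the marginal cost $c:[0,1)\to[0,1)$ is nondecreasing. Let $\mu$ be the distribution of $c(s)$ for uniform $s$, and let
$$Q(h)\triangleq\sup_x\mu[x,x+h].$$
The indivisible good of Bergemann and Schlag corresponds to a point mass at zero. Quadratic cost corresponds to uniform $\mu$.

Throughout this section the model is *smooth and regular*: $f$ is positive and continuously differentiable on $[0,1]$, and the virtual value $\phi(v)=v-(1-F_0(v))/f(v)$ satisfies $\phi'>0$ on $[0,1]$.

### 3.1 The Local Game

We may think of the seller, and of the benchmark, as posting a possibly random price $P(s)\in[0,1]$ for each increment $s$ and earning
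$$\mathbb E\int_0^1(P(s)-c(s))\,\mathbb I_{\{P(s)\le v\}}\,ds\tag{3}$$
from type $v$. Such prices define a menu, and it earns at least (3) because $c$ is nondecreasing. Conversely, given a menu, let $P(s)=\inf\{v:q(v)\ge s\}$, with $\inf\emptyset=1$. The envelope formula gives $t_M(v)\le\int_0^{q(v)}(P-c)\,ds$. This is at most (3) evaluated at the prices $\max\{P,c\}$.

We label an increment by its optimal price under the model, $y=\phi^{-1}(c)\ge\phi^{-1}(0)>0$, and write $\nu$ for the distribution of $y$. Define
$$m(y)\triangleq y-\phi(y),\qquad k(y)\triangleq\tfrac12f(y)\phi'(y),\qquad \sigma(y)\triangleq\sqrt{\varepsilon m(y)/k(y)},$$
and the measure $d\tau\triangleq m\,d\nu$. Then $t_0(v)=\tau[0,v]$.

Under the model, charging $p$ instead of $y$ loses $\ell(y,p)=\int_p^y(\phi(y)-\phi(x))f(x)\,dx$. Up to a term which does not depend on $p$, the profit of the increment against $F_v$, divided by $\varepsilon$, is
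$$a(p)=(p-\phi(y))\,\mathbb I_{\{p\le v\}}-\frac{1-\varepsilon}{\varepsilon}\,\ell(y,p).$$
We approximate it by $\hat a(p)=m\,\mathbb I_{\{p\le v\}}-k(y-p)^2/\varepsilon$.

Since $\ell\ge(y-p)^2/C$, there is a constant $A$ such that $\sigma\le A\sqrt\varepsilon$ and both $a$ and $\hat a$ are negative when $|p-y|>A\sqrt\varepsilon$. As $a(y)=\hat a(y)\ge0$, such prices are dominated. We discard them for the rest of this section.

We have $\max\hat a-\hat a(p)=m\rho$, where
$$\rho(y,p,v)\triangleq\Big(1-\frac{(y-v)_+^2}{\sigma^2}\Big)_+-\mathbb I_{\{p\le v\}}+\frac{(y-p)^2}{\sigma^2}\ \ge 0.$$
The local counterparts of $\bar R$ and $R_0$ are
$$V\triangleq\inf_P\sup_v\int\mathbb E\rho(y,P(y),v)\,d\tau,\qquad V_0\triangleq\sup_v\int_{y>v}\Big(1-\frac{(y-v)^2}{\sigma^2}\Big)_+d\tau.$$

**Lemma 1 (Local Game)**
*With $Q=Q(\sqrt\varepsilon)$, we have $V\le V_0\le CQ$ and*
$$\bar R=\varepsilon V+o(\varepsilon Q),\qquad R_0=\varepsilon V_0+o(\varepsilon Q).$$

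**Proof.** Covering $[0,1]$ by intervals shows that $Q\ge\sqrt\varepsilon/2$. Since $\phi$ is Lipschitz, an interval of length $2A\sqrt\varepsilon$ has $\nu$-mass at most $CQ$. Hence $V_0\le CQ$.

For undominated prices, $\ell=(k+o(1))(y-p)^2$ uniformly. Also $|y-p|\le\varepsilon^{-3/4}(y-p)^2+\varepsilon^{3/4}$. Therefore
$$|a(p)-\hat a(p)|\le o(1)\,\frac{(y-p)^2}{\varepsilon}+\varepsilon^{3/4}.\tag{4}$$
If $|y-v|\le A\sqrt\varepsilon$, this gives $\max a-\max\hat a=o(1)$. Otherwise the indicator is constant over undominated prices, and the difference is $O(\varepsilon)$. After integration the two benchmarks differ by $o(Q)$, uniformly in $v$. This proves the claim for $R_0$.

At $v=0$ nothing is sold to the contaminating type, and both normalized regrets are at least $(C\varepsilon)^{-1}\int\mathbb E(y-P)^2d\nu$. In both problems we may thus restrict attention to policies with $\int\mathbb E(y-P)^2d\nu\le C\varepsilon Q$. By (4), the two normalized payoffs of such a policy differ by $o(Q)$. ■

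**Proposition 1 (Order of Regret)**
*If $\sup_sc(s)<1$, then $\bar R\asymp R_0\asymp\varepsilon\,Q(\sqrt\varepsilon)$.*

**Proof.** By Lemma 1 it suffices to show that $V\ge Q/C$. The markup $m$ is bounded away from zero on the support of $\tau$, so $\sigma\ge4b\sqrt\varepsilon$ there for some $b>0$. As $\phi^{-1}$ is Lipschitz, some interval $I=[x,x+b\sqrt\varepsilon]$ has $\tau(I)\ge Q/C$.

Let nature choose $v_1=x-b\sqrt\varepsilon$ or $0$ with equal probability, and take $y\in I$ in the support of $\tau$. If $p>v_1$, then $\rho(y,p,v_1)\ge3/4$. If $p\le v_1$, then $\rho(y,p,0)\ge b^2/A^2$. Since $\rho\ge0$ everywhere, $V\ge\tau(I)/C$. ■

A self-similar Cantor measure of dimension $\alpha\in(0,1)$ on $[0,1/2]$ has $Q(h)\asymp h^\alpha$ and yields $\bar R\asymp\varepsilon^{1+\alpha/2}$. We now determine the exact constants at the two ends of this range.

### 3.2 Indivisibilities

Let $J_1\ge J_2\ge\cdots$ be the masses of the atoms $y_1,y_2,\dots$ of $\tau$. These are the jumps of the profit schedule $t_0$. There is one for each maximal interval of constant marginal cost.

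**Proposition 2 (Marginal Regret)**
*As $\varepsilon\to0$, we have $R_0/\varepsilon\to J_1$ and*
$$\frac{\bar R}{\varepsilon}\to\Gamma\triangleq\min_{r\ge0}\Big\{r+\sum_j\frac{(J_j-r)_+^2}{2J_j}\Big\}.$$
*Both limits are zero if there is no jump. In particular, $\bar R=o(\varepsilon)$ if and only if $K$ is strictly convex.*

**Proof.** For a finite measure, the largest mass of an interval of length $h$ tends to the mass of the largest atom as $h\to0$. Hence $\limsup V_0\le J_1$. Letting $v\uparrow y_1$ gives $V_0\ge J_1$.

We next bound $V$ from above. Fix $r>0$ and let $U$ be uniform on $[0,1]$. At the finitely many atoms with $J_j>r$, charge
$$P=y_j-\sigma(y_j)\sqrt{(U-r/J_j)_+},$$
and elsewhere charge $P=y$. The last term of $\rho$ then integrates to $\sum_j(J_j-r)_+^2/(2J_j)$. At a hedged atom and for $v<y_j$,
$$\Pr(P\le v)=\big(1-(y_j-v)^2/\sigma^2-r/J_j\big)_+.$$
So the first two terms of $\rho$ contribute at most $r$ at this atom, and nothing unless $v\in[y_j-\sigma,y_j)$. In total they contribute at most $\tau_r(v,v+A\sqrt\varepsilon]$, where $\tau_r$ is $\tau$ with its atoms cut down to mass at most $r$. Letting $\varepsilon\to0$ and minimizing over $r$ gives $\limsup V\le\Gamma$.

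For the lower bound suppose there is an atom. Choose $r$ so that the numbers $\alpha_j=(1-r/J_j)_+$ sum to one. With one atom $r=0$, and otherwise $r>0$, so only finitely many $\alpha_j$ are positive. Nature picks $j$ with probability $\alpha_j$ and sets $v=y_j-\sigma(y_j)\sqrt{\alpha_jU}$. For small $\varepsilon$, draws near other atoms contribute nothing to the first two terms of $\rho(y_j,p,v)$. Thus
$$\mathbb E\rho(y_j,p,v)=\alpha_j-\frac{\alpha_j^2}2-\min\Big\{\alpha_j,\frac{(y_j-p)_+^2}{\sigma^2}\Big\}+\frac{(y_j-p)^2}{\sigma^2}\ge\alpha_j-\frac{\alpha_j^2}2.$$
Since $J_j(1-\alpha_j)=r$ whenever $\alpha_j>0$, we obtain $V\ge r+\sum_jJ_j\alpha_j^2/2\ge\Gamma$. Lemma 1 completes the proof. ■

For $r\le J_1$ we have $r+(J_1-r)^2/(2J_1)=J_1/2+r^2/(2J_1)$. This yields the following.

**Corollary 1 (The Factor One Half)**
*Suppose there is at least one jump. Then $\lim\bar R/R_0\ge1/2$, with equality if and only if there is exactly one. For a single good with zero cost and optimal price $p_0$, we have $\bar R\sim\varepsilon p_0/2$.*

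With $n$ equal jumps the limiting ratio is $1-1/(2n)$. Hedging loses its value because nature needs to attack only one jump, while the seller pays to protect each of them.

### 3.3 Smooth Costs

**Proposition 3 (Smooth Costs)**
*Suppose $\mu$ has a density $\mu'$ which is continuous on an interval $[\underline c,\bar c]\subset[0,1]$ and zero elsewhere. Then $\bar R\sim R_0\sim\bar\kappa\,\varepsilon^{3/2}$, where $\bar\kappa$ is the maximum over $I_0=\phi^{-1}[\underline c,\bar c]$ of*
$$\kappa(y)=\tfrac23\,\mu'(\phi(y))\,\phi'(y)\,m(y)^{3/2}\,k(y)^{-1/2}.$$

**Proof.** Here $Q(\sqrt\varepsilon)=O(\sqrt\varepsilon)$, so by Lemma 1 we may work with $V$ and $V_0$. Substituting $y=v+x\sqrt\varepsilon$ gives
$$\frac{V_0}{\sqrt\varepsilon}=\sup_v\int_0^A(m-kx^2)_+\,\mu'(\phi)\,\phi'\,\mathbb I_{\{y\in I_0\}}\,dx,$$
with all functions evaluated at $y$. By uniform continuity on $I_0$, the upper limit is at most $\bar\kappa$.

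Now let nature draw $v$ uniformly from a fixed interval $I\subset I_0$ of length $\lambda$. If $y\in I$ is farther than $A\sqrt\varepsilon$ from the endpoints, then
$$\mathbb E\rho(y,p,v)=\frac{2\sigma}{3\lambda}-\frac{y-p}{\lambda}+\frac{(y-p)^2}{\sigma^2}\ge\frac{2\sigma}{3\lambda}-\frac{\sigma^2}{4\lambda^2}.$$
Integrating against $\tau$ gives $\liminf V/\sqrt\varepsilon\ge\lambda^{-1}\int_I\kappa$. Finally, shrink $I$ to a maximizer of $\kappa$. ■

For uniform types and $K(q)=q^2/2$ we obtain $\bar R\sim\frac{\sqrt2}{3}\varepsilon^{3/2}$. The maximum of $\kappa$ is attained at the lowest type served.

## 4 Many Dimensions

Let $d\ge2$, $q\in\mathbb R^d$ and $K(q)=|q|^2/2$. The density $f$ is positive and Lipschitz on $X$.

The buyer's indirect utility $u$ is convex and nonnegative, and $q(v)$ is a subgradient of $u$ at $v$. Expected profit under the model is
$$\int_X\big(x\cdot\nabla u-\tfrac12|\nabla u|^2-u\big)f\,dx.$$
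It has a unique maximizer $u_0$ among nonnegative convex functions (Rochet & Choné (1998)). Withdrawing all products sold at a loss shows that $t_0\ge0$ almost everywhere, so $|\nabla u_0|\le2|x|$ and $u_0$ is Lipschitz. Under our assumptions $q_0=\nabla u_0$ is locally Lipschitz in the interior of $X$ (McCann, Rankin & Zhang (2023), Theorem 3). On the boundary we let $q_0$ select a limit of interior gradients.

Let $g(v)\triangleq v-q_0(v)$ be the distortion. For any menu write $w=u-u_0$ and $z=q-q_0$, so that $z=\nabla w$ almost everywhere. Then
$$t_M-t_0=g\cdot z-\tfrac12|z|^2-w.\tag{5}$$
We may ignore menus with infinite loss. For the others,
$$L=\Lambda(w)+\tfrac12\int|\nabla w|^2f,\qquad\Lambda(w)\triangleq\int(w-g\cdot\nabla w)f.\tag{6}$$
Optimality of $u_0$ along the segment towards $u$ gives $\Lambda(w)\ge0$. Hence $\int|\nabla w|^2\le CL$ and $|\int wf|\le L+C\sqrt L$. By the Poincaré inequality,
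$$\int\big(w^2+|\nabla w|^2\big)\le CL\qquad\text{if }L\le1.\tag{7}$$
We also note that $t_M-t_0\le C$ for every menu.

### 4.1 The Profit from a Single Type

The upper bound requires one of two conditions.

**(I)** The contamination is confined to a compact subset $S$ of the interior of $X$.

**(B)** $S=X$, the set $X$ is strictly convex with $C^2$ boundary, and $q_0$ is Lipschitz on $X$.

Neither condition rules out bunching or exclusion.

**Lemma 2 (Targeting)**
*Under (I) or (B), every menu satisfies $t_M(v)-t_0(v)\le C\,L(M)^{1/(d+2)}$ for all $v\in S$.*

**Proof.** Since $t_M-t_0\le C$, it suffices to show that $L\le\delta^{d+2}$ implies $(t_M-t_0)(v)\le C\delta$ for small $\delta>0$.

(1) We first find $y\in X$ with $|y-v-\delta g(v)|\le C\delta^2$. Under (I), take $y=v+\delta g(v)$.

Under (B), let $n$ be the outer normal at a boundary point $x_0$ and apply $\Lambda\ge0$ to the function $(n\cdot(x-x_0)+h)_+$. By strict convexity its support shrinks to $x_0$ as $h\to0$. Dividing by the probability of the support gives $g(x_0)\cdot n\le0$. (For uniform $f$ this sign condition appears in McCann, Rankin & Zhang (2024).) Let $y$ be the projection of $v+\delta g(v)$ on $X$. Then $|y-v|\le C\delta$, and $e=v+\delta g(v)-y$ is zero or an outer normal vector at $y$. Therefore
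$$|e|^2=e\cdot(v-y)+\delta\,e\cdot g(v)\le\delta\,e\cdot(g(v)-g(y))\le C\delta^2|e|.$$

(2) In both cases $y$ lies in a closed ball of a fixed radius $r_0$ contained in $X$. Let $n$ be a unit vector pointing from its center to $y$, arbitrary if the two coincide. The cylinder
$$Z=\{y+\xi-sn:\ \xi\perp n,\ |\xi|\le\delta,\ 2\delta^2/r_0\le s\le\delta\}$$
lies inside this ball. Let $T$ be its face $s=2\delta^2/r_0$, whose center is $x_T=v+\delta g(v)+O(\delta^2)$.

Since $|Z|\ge\delta^d/C$, (7) shows that the averages of $|w|$ and $|\nabla w|$ over $Z$ are at most $C\delta$. Let $w_Z$ and $w_T$ be the averages of $w$ over $Z$ and $T$. Integrating along segments parallel to $n$ gives $|w_T-w_Z|\le C\delta^2$.

(3) Incentive compatibility and the Lipschitz property of $q_0$ give, for $x\in X$ near $v$,
$$w(v)\ge w(x)+z(x)\cdot(v-x)-C|x-v|^2,\tag{8}$$
and the same with $x$ and $v$ exchanged. Averaging (8) over $Z$ yields $w(v)\ge w_Z-C\delta^2$, and so $-w(v)\le C\delta$. Averaging the exchanged inequality over $T$ yields
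$$z(v)\cdot(x_T-v)\le w_T-w(v)+C\delta^2\le C\delta^2.$$
Hence $g\cdot z\le C\delta(1+|z|)$ at $v$. By (5),
$$(t_M-t_0)(v)\le C\delta(1+|z|)-\tfrac12|z|^2\le C\delta.\qquad■$$

### 4.2 The Order of Regret

For the lower bound, nature needs types whose products are both distorted and fully customized. Let $X^*$ be the set of interior types at which $g\ne0$ and $q_0$ has a positive definite derivative.

**Lemma 3 (Customized Types)**
*The set $X^*$ has positive measure.*

**Proof.** (1) We show that almost every product $y\in X$ is bought by an interior type. Let $u^*(y)=\max_{x\in X}\{x\cdot y-u_0(x)\}$. By Alexandrov's theorem, $u^*$ has a second-order expansion at almost every interior $y$. Fix such a $y$ and a maximizer $x_0$. If $x_0$ is interior, then $q_0(x_0)=y$.

Suppose instead that $x_0\in\partial X$, and let $n$ be an outer unit normal there. For $s\ge0$ we have $u^*(y+sn)=u^*(y)+s\,x_0\cdot n$. The second-order expansion then gives
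$$u^*(y-sn)=u^*(y)-s\,x_0\cdot n+o(s^2).$$
Offer the product $y$ at the price $u^*(y)-h$. This raises utility by
$$w(x)=\big(x\cdot y-u^*(y)+h-u_0(x)\big)_+.$$
Let $W=\{w>0\}$ and $\eta=\sup_W(x_0-x)\cdot n$. For $x\in W$ we have $u^*(y-sn)>u^*(y)-h-s\,x\cdot n$, so $s\eta\le h+o(s^2)$. Taking $s$ to be an arbitrarily large multiple of $\sqrt h$ shows that $\eta^2=o(h)$.

On $W$ we have $g=x-y+\nabla w$, so (6) becomes
$$0\le L=\int\big(w-(x-y)\cdot\nabla w-\tfrac12|\nabla w|^2\big)f.$$
The field $x-y$ points outward on $\partial X$. By the divergence theorem, every Lipschitz $\psi\ge0$ satisfies
$$-\int f\,(x-y)\cdot\nabla\psi\le C\int\psi.$$
The choice $\psi=w$ now gives $\int|\nabla w|^2\le C\int w$. The choice $\psi=w\,(x_0-x)\cdot n$ gives
$$\int fw\,(x-y)\cdot n\le C\eta\int(|\nabla w|+w).$$
On $W$ we have $(x-y)\cdot n\ge(x_0-y)\cdot n-\eta$, which is bounded away from zero for small $h$. With constants now depending on $y$,
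$$\int w\le C\eta\int|\nabla w|\le C\eta\,|W|^{1/2}\Big(\int w\Big)^{1/2}.$$
Thus $\int w\le C\eta^2|W|=o(h)|W|$. But $w$ is concave on the convex set $W$ and has maximum $h$, so $\int w\ge h|W|/(d+1)>0$. This is a contradiction.

(2) Since $q_0$ is locally Lipschitz, it maps null sets to null sets. By the area formula it also maps the set where its derivative is singular to a null set. If $X^*$ were null, step (1) would show that almost every $y\in X$ equals $q_0(v)$ for some $v$ with $g(v)=0$, and so $v=y$. Then $g\equiv0$, and $\Lambda(-u_0)=-\int u_0f<0$. This contradicts the optimality of $u_0$. ■

The next lemma shows that the seller cannot hedge against a whole region of types at once.

**Lemma 4 (Limits of Hedging)**
*If the Borel set $B\subset S$ has positive measure, then $\bar R\ge\inf_BN-C_B\,\varepsilon^2$.*

**Proof.** For any menu, the average of $t_M-t_0$ over $B$ is at most $C_B\sqrt L$. This follows from (5) and (7) if $L\le1$, and from $t_M-t_0\le C$ otherwise. By (2), the maximal regret of the menu is at least $\inf_BN+L/2-C_B\,\varepsilon\sqrt L$. Now minimize over $L$. ■

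**Proposition 4 (Regret and Dimension)**

1. *If $S\cap X^*$ has positive measure, then $\bar R\ge\varepsilon^{(d+2)/(d+1)}/C$. This holds for $S=X$, and whenever $S$ omits only a sufficiently thin fixed layer along $\partial X$.*

2. *Under (I) or (B), $\bar R\le R_0\le C\,\varepsilon^{(d+2)/(d+1)}$.*

**Proof.** (1.) Let $B_j$ be the set of $v\in S$ at distance at least $2/j$ from $\partial X$ such that $|g(v)|\ge1/j$ and
$$E_v(x)\triangleq u_0(x)-u_0(v)-q_0(v)\cdot(x-v)\ge|x-v|^2/j\quad\text{for }|x-v|\le1/j.$$
These sets are closed in $S$ and cover $S\cap X^*$. Fix one which has positive measure.

For $v\in B_j$ let $e=g(v)/|g(v)|$. Add the product $q_0(v)+\delta e$ at the price which leaves $v$ indifferent, and assign it to $v$. Then
$$w(x)=\big(\delta e\cdot(x-v)-E_v(x)\big)_+.$$
The expression in parentheses is concave, vanishes at $v$, and is negative for $j\delta<|x-v|\le1/j$. For small $\delta$, the function $w$ therefore vanishes outside $|x-v|\le j\delta$. On that ball $w\le C\delta^2$ and $|\nabla w|\le C\delta$. Integration by parts gives
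$$\Lambda(w)=\int w\,\big(f+\operatorname{div}(fg)\big)\le C\delta^{d+2},$$
and so $L\le C\delta^{d+2}$. By (1) and (5),
$$N(v)\ge\varepsilon\big(\delta/j-\delta^2/2\big)-C\delta^{d+2}.$$
Take $\delta$ to be a small multiple of $\varepsilon^{1/(d+1)}$ and apply Lemma 4. The second sentence of the statement follows from Lemma 3.

(2.) By (1) and Lemma 2,
$$N(v)\le\sup_{L\ge0}\big\{C\varepsilon L^{1/(d+2)}-L/2\big\}\le C\varepsilon^{(d+2)/(d+1)}.\qquad■$$

**Remark 1 (The Ball)** Let $F_0$ be uniform on the unit ball. Then $u_0$ is the radial function with $u_0(0)=0$ and radial derivative $\big(r-(r^{1-d}-r)/d\big)_+$. Indeed, for this function $g$ has no normal component on $\partial X$, and $1+\operatorname{div}g$ equals $d+1$ where $u_0=0$ and zero elsewhere. So $\Lambda(w)\ge0$ whenever $u_0+w\ge0$, and (6) confirms optimality. Condition (B) holds, and $\bar R\asymp\varepsilon^{(d+2)/(d+1)}$ with unrestricted contamination. On the disc the order is $\varepsilon^{4/3}$.

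**Remark 2 (Edges)** The bound on $R_0$ needs some condition at the boundary. Let $F_0$ be uniform on the part of the unit ball in $\mathbb R^d_+$. The same $u_0$ is optimal, by the same argument. Take a served type $v=(r,0,\dots,0)$ with $r<1$. Offer it, at the indifference price, the product with $z=(\delta,-b,\dots,-b)$, where $(d-1)b^2=\delta|g(v)|$.

By (5) the gain at $v$ is of order $\delta$. The types attracted satisfy $|x_1-r|\le C\delta$ and $0\le x_i\le C\delta^{3/2}$ for $i\ge2$. Since $\Lambda(w)=0$ and $|\nabla w|^2\le C\delta$, we have $L\le C\delta^{(3d+1)/2}$. Hence $R_0\ge\varepsilon^{(3d+1)/(3d-1)}/C$, which exceeds the order in Proposition 4 when $d\ge4$.

### 4.3 The Value of Hedging

Proposition 4 shows that, when both bounds apply, hedging cannot improve the order of regret. If the contamination is confined to smoothly customized types, it cannot improve the constant either.

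Suppose $u_0$ has a positive definite Hessian $H(v)$. Call a pair $(\omega,\zeta)$ *admissible at $v$* if $\omega(x)+\frac12x\cdot H(v)x$ is a finite convex function on $\mathbb R^d$ with subgradient $\zeta$ at the origin. Define
$$\kappa(v)\triangleq\sup_{(\omega,\zeta)\text{ admissible}}\Big\{g(v)\cdot\zeta-\frac{f(v)}2\int_{\mathbb R^d}|\nabla\omega|^2\Big\}.$$

**Proposition 5 (No Gain from Hedging)**
*Let $S$ satisfy (I) and be the closure of a nonempty open set. Suppose that on a neighborhood of $S$ the function $u_0$ is positive and $C^2$ with positive definite Hessian. Then $0<\sup_S\kappa<\infty$ and*
$$\bar R\sim R_0\sim\Big(\sup_S\kappa\Big)\,\varepsilon^{(d+2)/(d+1)}.$$

**Proof.** Put $\delta=\varepsilon^{1/(d+1)}$, so that $\varepsilon\delta=\delta^{d+2}$. Small smooth perturbations supported near $S$ are feasible with either sign. Hence $\operatorname{div}(fg)=-f$ there, and $\Lambda(w)=0$ for Lipschitz $w$ supported near $S$. In particular $g$ does not vanish identically on any open subset of $S$. Both parts of Proposition 4 apply, so it remains to identify the limit.

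(1) *Truncation.* Let $(\omega,\zeta)$ be admissible with $\nabla\omega\in L^2$, and write $H=H(v)$. Convexity gives
$$(\nabla\omega(x')-\nabla\omega(x))\cdot(x'-x)\ge-C|x'-x|^2.$$
Averaging over $x'$ in the unit ball centered at $x+\nabla\omega(x)/|\nabla\omega(x)|$ shows that $\nabla\omega$ is bounded.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one for $|x|\le1$ and zero for $|x|\ge2$. Let $a_r$ be the mean of $\omega$ over $r<|x|<2r$. For $0<\theta<\theta'<1$ set $\omega_r=\theta\chi(x/r)(\omega-a_r)$. For large $r$, in the sense of distributions,
$$\nabla^2\omega_r\ge-\theta H-O(1/r)\,\mathrm{Id}\ge-\theta'H.$$
Thus $(\omega_r,\theta\zeta)$ is admissible. The Poincaré inequality on the annulus gives $\int|\nabla\omega_r|^2\to\theta^2\int|\nabla\omega|^2$. Letting $\theta\to1$, we may restrict the definition of $\kappa$ to compactly supported $\omega$ with $\nabla^2\omega\ge-\theta'H$ for some $\theta'<1$.

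(2) *Lower bound.* Fix $v_0\in S$ and such a pair at $v_0$. Let $B$ be a small neighborhood of $v_0$ in $S$, which has positive measure. For $v\in B$ put $w(x)=\delta^2\omega((x-v)/\delta)$. By continuity of $H$, for small $\delta$ the function $u_0+w$ is convex and nonnegative, with subgradient $q_0(v)+\delta\zeta$ at $v$. As $\Lambda(w)=0$, equations (1), (5) and (6) give
$$\frac{N(v)}{\varepsilon\delta}\ge g(v)\cdot\zeta-\frac{f(v)}2\int|\nabla\omega|^2-o(1)$$
uniformly on $B$. Applying Lemma 4, shrinking $B$ and optimizing over the pair, we obtain $\liminf\bar R/(\varepsilon\delta)\ge\kappa(v_0)$.

(3) *Upper bound.* Take a sequence $\varepsilon\to0$ along which $R_0/(\varepsilon\delta)$ tends to its upper limit. Choose types $v$ and menus for which the expression in braces in (1) is nonnegative and equals $R_0-o(\varepsilon\delta)$. We may assume $v\to v_0\in S$. Lemma 2 gives $L\le C\delta^{d+2}$.

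Let $\omega_\varepsilon(x)=\delta^{-2}(w(v+\delta x)-w(v))$. By (7), $\int|\nabla\omega_\varepsilon|^2\le C$. The functions
$$\omega_\varepsilon(x)+\delta^{-2}E_v(v+\delta x)$$
are convex, vanish at the origin, and have subgradient $z(v)/\delta$ there. Their gradients are locally bounded in $L^2$, so they are locally equi-Lipschitz. The second summand converges to $\frac12x\cdot H(v_0)x$. Along a subsequence, $(\omega_\varepsilon,z(v)/\delta)$ therefore converges to a pair $(\omega,\zeta)$ admissible at $v_0$. By (6) and lower semicontinuity,
$$\frac{f(v_0)}2\int|\nabla\omega|^2\le\liminf\frac{L}{\delta^{d+2}}.$$
Finally, averaging (8) over the ball of radius $r=\delta^{2/3}$ around $v$ and using (7) gives
$$-w(v)\le C\big(r^{-d/2}\sqrt L+r^2\big)=o(\delta).$$
By (5), $\limsup R_0/(\varepsilon\delta)\le\kappa(v_0)$. ■

In the example of Remark 1, Proposition 5 applies to every closed shell inside the region $(d+1)^{-1/d}<|v|<1$.

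## 5 Conclusion

We asked whether linear interim regret, and its halving by random prices, carry over from a single good to a product line. In a smooth regular one-dimensional model, linearity requires a jump in the optimal menu, and halving requires that there be only one. With smooth costs regret is of order $\varepsilon^{3/2}$, and the classical menu is already minimax to leading order. With $d$ dimensions and quadratic cost the order becomes $\varepsilon^{(d+2)/(d+1)}$ under the conditions of Proposition 4.

Two questions remain open. We have not determined the exact order under unrestricted contamination when (B) fails, and Remark 2 indicates that it will depend on the edges of the type space. We also do not know whether hedging can improve the leading constant when the contamination reaches the boundary of a bunching region.

## References

Armstrong, M. 1996. "Multiproduct Nonlinear Pricing." *Econometrica* 64:51–75.

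Bergemann, D., T. Heumann & S. Morris. 2023. "The Optimality of Constant Mark-Up Pricing." arXiv:2301.13827.

Bergemann, D. & K. Schlag. 2005. "Robust Monopoly Pricing: The Case of Regret." Manuscript, January 2005 version.

Bergemann, D. & K. Schlag. 2011. "Robust Monopoly Pricing." *Journal of Economic Theory* 146:2527–2543.

Bouchitté, G., C. Jimenez & M. Rajesh. 2007. "A New $L^\infty$ Estimate in Optimal Mass Transport." *Proceedings of the American Mathematical Society* 135:3525–3535.

Brustle, J., Y. Cai & C. Daskalakis. 2020. "Multi-Item Mechanisms without Item-Independence: Learnability via Robustness." *Proceedings of the 21st ACM Conference on Economics and Computation*.

Han, J. & T. A. Weber. 2023. "Price Discrimination with Robust Beliefs." *European Journal of Operational Research* 306:795–809.

Madarász, K. & A. Prat. 2017. "Sellers with Misspecified Models." *Review of Economic Studies* 84:790–815.

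Makur, A., M. Mertzanidis, A. Psomas & A. Terzoglou. 2023. "On the Robustness of Mechanism Design under Total Variation Distance." arXiv:2310.07809.

McCann, R. J., C. Rankin & K. S. Zhang. 2023. "$C^{1,1}$ Regularity for Principal-Agent Problems." arXiv:2303.04937.

McCann, R. J., C. Rankin & K. S. Zhang. 2024. "The Monopolist's Free Boundary Problem in the Plane." arXiv:2412.15505.

Mussa, M. & S. Rosen. 1978. "Monopoly and Product Quality." *Journal of Economic Theory* 18:301–317.

Rochet, J.-C. & P. Choné. 1998. "Ironing, Sweeping, and Multidimensional Screening." *Econometrica* 66:783–826.

Wilson, R. 1993. *Nonlinear Pricing.* New York: Oxford University Press.
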